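# Local shrinkage of lognormal kernel c.d.f. estimators: optimal gains over the empirical c.d.f. without global smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lafaye de Micheaux & Ouimet (2021) found that asymmetric kernel estimators of a cumulative distribution function (c.d.f.) $F$ on $[0,\infty)$ reduce the mean integrated squared error of the empirical c.d.f. by a constant multiple of $n^{-4/3}$. They assume that $F$ has two bounded continuous derivatives on the whole half-line. We combine lognormal kernel estimators, with weights that depend on the data and on the location, into a single estimator that needs no knowledge of $F$. Its gain is of larger order than $n^{-4/3}$ as soon as $F$ is twice differentiable, with $F'>0$, on some set of positive measure. Elsewhere $F$ may have atoms, poles or a singular part. With smoothness $s>1$ on such a set, the gain is of larger order than $n^{-2s/(2s-1)}$. With no smoothness at all, it is of larger order than $(\log n/n)^2$ for every non-singular distribution with a finite mean. We show that no estimator can improve any of these rates, including the power of the logarithm. We also show that linear estimators cannot guarantee a gain above $n^{-2}$ under local smoothness.

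*Keywords:* asymmetric kernels, lognormal kernel, mean integrated squared error, deficiency, second-order minimax, James–Stein shrinkage, asymptotic normality

*MSC:* Primary: 62G05. Secondary: 62G20, 62C20.

## 1. Introduction

Asymmetric kernels smooth data on $[0,\infty)$ without placing mass outside the support. Chen (2000) used them for densities, and Mombeni et al. (2021) carried them over to c.d.f.s. Lafaye de Micheaux & Ouimet (2021) added five kernels and recommended the lognormal (LN) and Birnbaum–Saunders ones. For the LN kernel at the optimal bandwidth, their Proposition 6.3 (arXiv numbering) gives the mean integrated squared error

$$
\mathrm{MISE}=\frac1n\int_0^\infty F(1-F)\,dx-\frac34\left[\frac{(\mathbb E X_1/\sqrt\pi)^4}{\int_0^\infty x^2(f+xf')^2\,dx}\right]^{1/3}n^{-4/3}+o(n^{-4/3}),\tag{1.1}
$$

where $f=F'$. Their other expansions have the same form. All of them assume two bounded continuous derivatives and integrability conditions. The first term is the MISE of the empirical c.d.f., so the benefit of smoothing lies in the second term, which we call the *gain*.

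Gains over the empirical c.d.f. have been studied in several settings:

- Read (1972) obtained one by interpolation. Azzalini (1981), Reiss (1981) and Falk (1983) treated ordinary kernels, with $F$ smooth near the point of estimation.
- Golubev & Levit (1996a,b) developed second-order minimax theory and adaptive estimators for global smoothness classes; see also Efromovich (2001). The rate $n^{-2s/(2s-1)}$ comes from this theory.
- Chacón et al. (2014) showed that the sinc kernel, with a bandwidth depending on $F$, has a positive gain whenever the density is square integrable. The gain is of first order for band-limited densities.
- Hanebeck & Klar (2021) and Lyu et al. (2026) obtained analogues of (1.1) for Szász–Mirakyan estimators on the half-line and the orthant, again for twice continuously differentiable $F$.

These integrated results require regularity throughout the region of integration. For a kernel estimator this is a real restriction: one jump in the density removes the $n^{-4/3}$ term from (1.1), as Proposition 6.1 below shows.

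We construct one estimator for which regularity on a set of positive measure is enough. The set is unknown and need not contain an interval. Under the assumptions behind (1.1), the gain of this estimator divided by $n^{-4/3}$ tends to infinity. We also determine how much can be gained for *every* distribution with a density and a finite mean. The gain can always be made of larger order than $(\log n/n)^2$, and this rate cannot be replaced by one of larger order. We have not found the local result or the universal rate in the literature.

Several tools are borrowed. Blockwise James–Stein shrinkage as a means of spatial adaptation is taken from Cai (1999). The comparison of a trace with a largest eigenvalue goes back to Bock (1975), and our leave-one-out calculation is in the spirit of Hudson (1978). For non-Gaussian shrinkage, see also Fathi et al. (2022) and Blanchard et al. (2024). Monotonicity is restored by rearrangement, as in Chernozhukov et al. (2009). The impossibility results use the van Trees method (Gill & Levit, 1995), in one case with a tail-free prior (Ferguson, 1974).

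## 2. The models

The data $X_1,\dots,X_n$ are independent with common c.d.f. $F$ on $[0,\infty)$, and $F_n$ is their empirical c.d.f. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$. For $Z$ standard normal with c.d.f. $\Phi$, put $P_b\varphi(x):=\mathbb E[\varphi(xe^{\sqrt bZ})]$. The LN kernel estimator is

$$
\hat F^{\mathrm{LN}}_{n,b}(x):=P_bF_n(x)=\frac1n\sum_{i=1}^n\Phi\Big(\frac{\log(x/X_i)}{\sqrt b}\Big).
$$

The locally shrunk (LS) estimator is built from it in three steps.

*Step 1: differences of LN estimators.* Fix an integer $r\ge1$ and let

$$
\Psi(t):=\sum_{m=0}^r(-1)^m\binom rm\Phi\Big(\frac t{\sqrt{m+1}}\Big).
$$

This function is odd, and it and its derivatives have Gaussian tails. The Fourier transform of $\Psi'$ is $e^{-\omega^2/2}(1-e^{-\omega^2/2})^r$, so the moments of $\Psi'$ of order less than $2r$ vanish. Fix $L=L_r\ge1$ such that

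$$
\int_0^{L/2}\Psi^2\ge\frac25\int_{\mathbb R}\Psi^2\quad\text{and}\quad L\ge10^{10}c_\Psi,\qquad\text{where } c_\Psi:=\frac{(\int_{\mathbb R}|\Psi|)^2}{\int_{\mathbb R}\Psi^2}.\tag{2.1}
$$

For $j\ge0$, set $h_j:=2^{-j}/L$ and $Q_j:=P_{h_j^2}(\mathrm{Id}-P_{h_j^2})^r$. Then

$$
Q_jF_n(x)=\sum_{m=0}^r(-1)^m\binom rm\hat F^{\mathrm{LN}}_{n,(m+1)h_j^2}(x)=\frac1n\sum_{i=1}^n\Psi\Big(\frac{\log(x/X_i)}{h_j}\Big),
$$

where an observation equal to $0$ contributes $\Psi(\infty)=0$. Let $Q_j^*$ be the adjoint of $Q_j$ in $L^2(0,\infty)$, and let $A:=\sup_{\|\varphi\|=1}\sum_{j\ge0}\|Q_j\varphi\|^2$. Appendix A shows that $A<\infty$.

*Step 2: local weights.* A *block of level* $j$ is an interval $B=[e^{l2^{-j}},e^{(l+1)2^{-j}})$ with $l\in\mathbb Z$. Let $\mathscr B_n$ be the finite set of blocks with $1\le2^j\le n$ that lie in $[(\log n)^{-1/2},(\log n)^{1/2}]$. For a block $B$ of level $j$ with right endpoint $x_B$, define

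$$
\kappa_B:=h_jx_B\int_{\mathbb R}\Psi^2,\qquad\psi_{B,i}(x):=\kappa_B^{-1/2}\,\mathbf 1_B(x)\,\Psi\Big(\frac{\log(x/X_i)}{h_j}\Big),
$$

so that $\|\psi_{B,i}\|\le1$. Put

$$
Y_B:=\sum_{i=1}^n\psi_{B,i},\qquad T_B:=\sum_{i=1}^n\|\psi_{B,i}\|^2,\qquad\lambda_B:=\sup_{\|\varphi\|=1}\sum_{i=1}^n\langle\psi_{B,i},\varphi\rangle^2.\tag{2.2}
$$

With $\tau_n:=n/(\log n)^4$, the weight $\gamma_B$ of the block is given by

$$
u_B:=\Big(1-\frac{64(\lambda_B+1)}{T_B}-\frac{T_B}{\tau_n}\Big)_+,\qquad\gamma_B:=\frac{u_B^2\,T_B}{T_B+\|Y_B\|^2},\tag{2.3}
$$

and $u_B=\gamma_B=0$ if $T_B=0$. The factor $u_B$ switches the block off when the nearby observations are too few or too concentrated, as happens near an atom. The correction of order $r$ is

$$
\Delta_{n,r}:=\frac1A\sum_{B\in\mathscr B_n}\gamma_B\,Q_{j(B)}^*\big(\mathbf 1_B\,Q_{j(B)}F_n\big),
$$

where $j(B)$ is the level of $B$.

*Step 3: averaging and rearrangement.* Let $C_r\ge1$ be the constant of Lemma 4.1, which depends only on $r$. Set

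$$
\Delta_n:=\sum_{r=1}^n\frac{\Delta_{n,r}}{2^rC_r},\qquad\hat F_n^{\mathrm{LS}}:=1-\big[\min\{1,(1-F_n+\Delta_n)_+\}\big]^{\downarrow},\tag{2.4}
$$

where $\varphi^\downarrow$ is the right-continuous decreasing rearrangement of $\varphi$. The estimator $\hat F_n^{\mathrm{LS}}$ is a proper c.d.f. on $[0,\infty)$.

## 3. Outline, assumptions and notation

### 3.1. Outline

Section 4 states the properties of the LS estimator. Section 5 shows that its rates are optimal, and Section 6 shows that kernel estimators do not attain them. Section 7 concludes. The proofs for Sections 4, 5 and 6 are in Appendices A, B and C. They use three technical lemmas, which are proved in Appendix D.

### 3.2. Assumptions

We take $n\ge3$. The only standing assumption on $F$ is $\mathbb EX_1<\infty$. It is necessary and sufficient for $F_n$ to have a finite MISE.

### 3.3. Notation

The gain of an estimator $\tilde F_n$ is

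$$
\mathcal G_n(\tilde F_n,F):=\frac1n\int_0^\infty F(1-F)\,dx-\mathbb E\|\tilde F_n-F\|^2.
$$

We set $f(x):=F'(x)$ where a finite derivative exists, and $f(x):=0$ elsewhere. We call $F$ *non-singular* if its absolutely continuous part is nonzero. Equivalently, $\{f>0\}$ has positive Lebesgue measure. Lebesgue measure is denoted by $|\cdot|$.

For $s\ge1$ and $x>0$, the roughness of $F$ at $x$ is

$$
\Lambda_s(x):=\inf_{p\text{ polynomial}}\ \limsup_{y\to x}\frac{|F(y)-p(y)|}{|y-x|^s}\in[0,\infty].
$$

Thus $\Lambda_k(x)=0$ if $F$ is $k$ times differentiable at $x$. The relevant rates are

$$
v_n(1):=(\log n/n)^2,\qquad v_n(s):=n^{-2s/(2s-1)}\quad(s>1).
$$

For $s>1$ and $H\ge2$, let $\mathcal F_s(H)$ be the class of c.d.f.s that admit a measurable set $E\subset[1/H,H]$, with $|E|\ge1/H$, having the following property. For each $x\in E$, there is a polynomial $p_x$ of degree at most $s$ such that

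$$
p_x'(x)\ge1/H\qquad\text{and}\qquad|F(y)-p_x(y)|\le H|y-x|^s\ \text{ for }|y-x|\le1/H.
$$

The set $E$ may depend on $F$.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $r$ and $s$.

## 4. Asymptotic properties of the LS c.d.f. estimator

We begin with a finite-sample bound for one correction. Let

$$
\Gamma_{n,r}(x):=\sum_{B\in\mathscr B_n}\mathbf 1_B(x)\,\mathbb E[\gamma_BT_B]\ge0.
$$

**Lemma 4.1 (Gain and size of one correction).** *For each $r\ge1$ there is $C_r\ge1$ such that, for all $n$ and $F$,*

$$
\mathcal G_n(F_n-\Delta_{n,r},F)\ge\frac1{C_rn^2}\int_0^\infty\Gamma_{n,r}(x)\,dx-C_r\frac{(\log n)^{3/2}}{n^2}.
$$

*Moreover, $\sup_{x>0}|\Delta_{n,r}(x)|\le C_r/(\sqrt n\log n)$ for every sample.*

Since $\Gamma_{n,r}\ge0$, a gain made in one region cannot be cancelled by irregular behaviour in another. This leads to the main result.

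**Theorem 4.2 (Mean integrated squared error).** *The estimator (2.4) has the following properties.*

*(i) For every $F$ and every $n$,*

$$
\mathcal G_n(\hat F_n^{\mathrm{LS}},F)\ge-n^{-2}(\log n)^{3/2}.
$$

*(ii) For every non-singular $F$,*

$$
\Big(\frac n{\log n}\Big)^2\,\mathcal G_n(\hat F_n^{\mathrm{LS}},F)\longrightarrow\infty.
$$

*(iii) For every $s>1$ there is $c_s>0$ such that, for every $F$,*

$$
\liminf_{n\to\infty}\,n^{2s/(2s-1)}\,\mathcal G_n(\hat F_n^{\mathrm{LS}},F)\ge c_s\int_{\{f>0\}}\Big[\frac{f(x)^{2s}}{\Lambda_s(x)^2}\Big]^{1/(2s-1)}dx.
$$

In (iii), $1/0=\infty$ and $1/\infty=0$. The integral may be read as an upper integral, so the measurability of $\Lambda_s$ plays no role.

The *deficiency* $d_n$ of the empirical c.d.f. is the least integer $d$ such that $\mathrm{MISE}(F_{n+d})\le\mathrm{MISE}(\hat F_n^{\mathrm{LS}})$.

**Corollary 4.3 (Local smoothness and deficiency).** *Let $s\ge1$. If $\{f>0,\ \Lambda_s=0\}$ is not a null set, then*

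$$
\frac{\mathcal G_n(\hat F_n^{\mathrm{LS}},F)}{v_n(s)}\longrightarrow\infty\qquad\text{and}\qquad\frac{d_n}{n^2v_n(s)}\longrightarrow\infty.
$$

*In particular, $d_n/(\log n)^2\to\infty$ for every non-singular $F$. If $F$ is twice differentiable, with $F'>0$, at the points of a set of positive measure, then*

$$
n^{4/3}\Big[\frac1n\int_0^\infty F(1-F)\,dx-\mathrm{MISE}(\hat F_n^{\mathrm{LS}})\Big]\longrightarrow\infty.\tag{4.1}
$$

The limit (4.1) holds for every non-degenerate c.d.f. covered by Lafaye de Micheaux & Ouimet (2021). It also holds if $F$ has a density of bounded variation on one open interval of positive probability, because such a density is differentiable almost everywhere.

The eight distributions in their simulations are infinitely differentiable on $(0,\infty)$. For each of them, the gain therefore eventually exceeds $n^{-1-\varepsilon}$, for every $\varepsilon>0$. This includes $\mathrm{Gamma}(0.6,2)$, whose unbounded density their assumptions exclude.

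The rates also hold uniformly.

**Proposition 4.4 (Uniform gain).** *For all $s>1$ and $H\ge2$,*

$$
\liminf_{n\to\infty}\ \inf_{F\in\mathcal F_s(H)}\frac{\mathcal G_n(\hat F_n^{\mathrm{LS}},F)}{v_n(s)}>0.
$$

**Proposition 4.5 (Asymptotic normality).** *For every sample,*

$$
\sup_{x\ge0}|\hat F_n^{\mathrm{LS}}(x)-F_n(x)|\le\frac1{\sqrt n\log n}.
$$

*Hence, for every $F$, the process $\sqrt n(\hat F_n^{\mathrm{LS}}-F)$ converges in law in $\ell^\infty[0,\infty)$ to the $F$-Brownian bridge. At each $x$ the limit is $\mathcal N\big(0,F(x)(1-F(x))\big)$.*

## 5. Limits on the gain of arbitrary c.d.f. estimators

Corollary 4.3 gives no speed for the divergence. No estimator can supply one, even when $F$ is smooth everywhere.

**Theorem 5.1 (Optimality of the rates).** *Let $s\ge1$, let $(\tilde F_n)$ be any sequence of estimators, and let $a_n\to\infty$. There is an absolutely continuous $F$, supported on $[0,1]$ and with $\Lambda_s=0$ almost everywhere, such that*

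$$
\mathcal G_n(\tilde F_n,F)<a_nv_n(s)\quad\text{for infinitely many }n.
$$

*For $s=2$, this $F$ can be chosen with two bounded continuous derivatives on $[0,\infty)$.*

**Proposition 5.2 (Minimax gain).** *For $s>1$ and $H$ large enough in terms of $s$,*

$$
\sup_{\tilde F_n}\ \inf_{F\in\mathcal F_s(H)}\mathcal G_n(\tilde F_n,F)\asymp n^{-2s/(2s-1)}\qquad(n\to\infty).
$$

*The LS estimator attains this order for all such $s$ and $H$ simultaneously.*

## 6. Limits on the gain of kernel c.d.f. estimators

The next two results show why a new estimator is needed. Put $\beta(F):=\int_0^\infty x^2(f+xf')^2\,dx$ if $F$ has a locally absolutely continuous derivative on $(0,\infty)$, and $\beta(F):=\infty$ otherwise.

**Proposition 6.1 (LN kernel).** *If $\mathbb EX_1>0$ and $b_n\to0$, then*

$$
\limsup_{n\to\infty}\,n^{4/3}\,\mathcal G_n(\hat F^{\mathrm{LN}}_{n,b_n},F)\le\frac34\Big[\frac{(\mathbb EX_1/\sqrt\pi)^4}{\beta(F)}\Big]^{1/3}<\infty.
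$$

So the LN estimator never satisfies (4.1), and it needs global smoothness for any gain of order $n^{-4/3}$.

Call an estimator *linear* if it equals $n^{-1}\sum_iK_n(x,X_i)$, where $K_n$ is deterministic and measurable and $K_n(x,\cdot)$ is bounded for each $x$. This covers all seven asymmetric kernel estimators of Lafaye de Micheaux & Ouimet (2021), with any deterministic bandwidth function. It also covers higher-order kernels, boundary kernels and Szász–Mirakyan estimators.

**Proposition 6.2 (Linear estimators).** *If $s>1$ and $H\ge10$, every linear estimator satisfies*

$$
\inf_{F\in\mathcal F_s(H)}\mathcal G_n(\tilde F_n,F)\le n^{-2}.
$$

## 7. Conclusion

The order of the gain that can be guaranteed over the empirical c.d.f. is set by the smoothest part of $F$, as long as that part has positive measure and positive density. Twice differentiability on such a set already gives more than the $n^{-4/3}$ term of the asymmetric kernel estimators. The differentiability that every c.d.f. has almost everywhere gives the sharp rate $(\log n/n)^2$.

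These results concern orders of magnitude. We do not determine exact minimax constants. The numerical constants in Section 2 were chosen to shorten the proofs, and we make no claim about performance at moderate sample sizes.

## Appendix A. Proof of the results for the LS estimator

Write $z=\frac12+it$. The Mellin transform $\varphi\mapsto\int_0^\infty x^{z-1}\varphi(x)\,dx$ is an isometry from $L^2(0,\infty)$ into $L^2(\mathbb R,dt/2\pi)$. It turns $P_b$ into multiplication by $e^{bz^2/2}$.

**Proof of Lemma 4.1.** The multiplier of $Q_j$ is $e^{\zeta_j}(1-e^{\zeta_j})^r$, where $\zeta_j=h_j^2z^2/2$. Since $\operatorname{Re}\zeta_j=h_j^2/4-|\zeta_j|$, its modulus is at most $C|\zeta_j|^re^{-|\zeta_j|}$. The numbers $|\zeta_j|$ form a geometric sequence of ratio $1/4$. Hence the sum over $j$ of the squared moduli is bounded uniformly in $t$, and $A<\infty$.

Let $\varphi_j$ be the sum of $\gamma_B\mathbf 1_BQ_jF_n$ over the blocks of level $j$ in $\mathscr B_n$. Then $\Delta_{n,r}=A^{-1}\sum_jQ_j^*\varphi_j$, and duality gives $\|\Delta_{n,r}\|^2\le A^{-1}\sum_j\|\varphi_j\|^2$. Blocks of the same level are disjoint, and $\mathbf 1_BQ_jF_n=\kappa_B^{1/2}Y_B/n$. Therefore

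$$
\begin{aligned}
\|F_n-F\|^2-\|F_n-\Delta_{n,r}-F\|^2
&\ge\frac1A\sum_j\big(2\langle\varphi_j,Q_j(F_n-F)\rangle-\|\varphi_j\|^2\big)\\
&=\frac1{An^2}\sum_{B\in\mathscr B_n}\kappa_B\big(2\gamma_B\langle Y_B,Y_B-\mathbb EY_B\rangle-\gamma_B^2\|Y_B\|^2\big).
\end{aligned}
$$

Take expectations and apply Lemma D.1 to each block. The first claim follows because $c|B|\le\kappa_B\le C|B|$ and $\sum_{B\in\mathscr B_n}|B|\le C(\log n)^{3/2}$.

For the second claim, we use the formula

$$
Q_j^*\varphi(y)=\frac1{h_jy}\int_0^\infty\Psi'\Big(\frac{\log(x/y)}{h_j}\Big)\varphi(x)\,dx.
$$

By (2.3), $\gamma_B^2\|Y_B\|^2\le\gamma_BT_B\le\tau_n$. The $L^1$ norm of $\gamma_B\mathbf 1_BQ_jF_n$ is thus at most $(|B|\kappa_B\tau_n)^{1/2}/n\le Cx_Bh_j\sqrt{\tau_n}/n$. It follows that

$$
|Q_j^*\varphi_j(y)|\le\frac{C\sqrt{\tau_n}}n\sum_{B:\,j(B)=j}\ \sup_{x\in B}\ \frac xy\,\Big|\Psi'\Big(\frac{\log(x/y)}{h_j}\Big)\Big|.
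$$

In the variable $w=\log(x/y)/h_j$, the blocks are disjoint intervals of length $L$, and the function under the supremum is at most $e^{|w|}|\Psi'(w)|$. The sum is therefore bounded by a constant. Adding the $O(\log n)$ levels gives the claim. ∎

The function $F_n-\Delta_n$ is a convex combination of $F_n$ and the functions $F_n-\Delta_{n,r}$, and the gain is concave in the estimator. Truncation to $[0,1]$ and decreasing rearrangement are contractions in $L^2$ and in $L^\infty$. Both leave $1-F$ and $1-F_n$ unchanged. Lemma 4.1 therefore gives, for each $r\le n$,

$$
\mathcal G_n(\hat F_n^{\mathrm{LS}},F)\ge\frac1{2^rC_r^2\,n^2}\int_0^\infty\Gamma_{n,r}(x)\,dx-\frac{(\log n)^{3/2}}{n^2}.\tag{A.1}
$$

It remains to bound $\Gamma_{n,r}$ from below. Let $G(v):=F(e^v)$ and $\nu:=dG$, a measure on $\mathbb R$ of mass at most one. Then

$$
Q_jF(e^v)=\int\Psi\Big(\frac{v-y}{h_j}\Big)\nu(dy)=\int\Psi'(w)\,G(v-h_jw)\,dw.\tag{A.2}
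$$

Let $I_j(v)$ be the dyadic interval $[l2^{-j},(l+1)2^{-j})$ that contains $v$, and define $e_j(x)\ge0$ by

$$
e_j(x)^2:=8^j\int_{I_j(\log x)}Q_jF(e^v)^2\,dv.
$$

**Lemma A.1 (Gain from a regular block).** *There are $\eta,c>0$, depending only on $r$, with the following property. Let $x=e^{v_0}$ lie in a block $B$ of level $j$, let $g>0$, and put $M:=n2^{-j}g$. Suppose that $1/\eta\le M\le\eta\tau_n$ and*

$$
|G(v_0+t)-G(v_0)-gt|\le\eta gh_j(1+|t|/h_j)^2\quad\text{for all }t\in\mathbb R.\tag{A.3}
$$

*Then*

$$
\mathbb E[\gamma_BT_B]\ge\frac{c\,g^2}{g2^j/n+e_j(x)^2}.
$$

**Proof.** We drop the index $B$, write $h=h_j$, and take $\eta$ small. The constants $C$ below do not depend on $\eta$. Note that $M=nLhg$.

Let $N$ be the number of observations in $B$. Inequality (A.3) also holds for the left limits of $G$, so $0.9M\le\mathbb EN\le1.1M$. Chebyshev's inequality gives $\mathbb P(N<0.8M)\le110\eta$. If $X_i\in B$, then (2.1) gives $\|\psi_i\|^2\ge2/(5e)>1/8$. Hence

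$$
\mathbb P(T<M/10)\le110\eta.
$$

Put $y_i:=(\log X_i-v_0)/h$. For $|w|\le L$, integration by parts against the absolutely continuous function $y\mapsto|\Psi(w-y)|$, together with (A.3), gives

$$
\mathbb E|\Psi(w-y_1)|\le gh\Big(\int|\Psi|+C\eta\Big)\le2gh\int|\Psi|.
$$

We also have

$$
|\langle\psi_i,\psi_k\rangle|\le\Big(\int\Psi^2\Big)^{-1}\int_{-L}^L|\Psi(w-y_i)\Psi(w-y_k)|\,dw.
$$

These two bounds yield $\mathbb ET\le CM$ and

$$
\mathbb E\langle\psi_1,\psi_2\rangle^2\le\mathbb E|\langle\psi_1,\psi_2\rangle|\le8c_\Psi Lg^2h^2.
$$

The number $\lambda$ is the largest eigenvalue of the Gram matrix of the $\psi_i$, so $\lambda^2\le\sum_{i,k}\langle\psi_i,\psi_k\rangle^2$. Thus $\mathbb E\lambda^2\le CM+8c_\Psi M^2/L$, and (2.1) gives

$$
\mathbb P(\lambda>10^{-4}M)\le0.08+C\eta.
$$

Let $D:=T+\|Y\|^2$. By the bounds above and Markov's inequality, the following all hold with probability at least $1/2$:

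$$
M/10\le T\le10\,\mathbb ET,\qquad\lambda\le10^{-4}M,\qquad D\le10\,\mathbb ED.
$$

On this event, $64(\lambda+1)/T\le1/4$ and $T/\tau_n\le1/4$, so $u\ge1/2$. Consequently,

$$
\mathbb E[\gamma T]=\mathbb E[u^2T^2/D]\ge cM^2/\mathbb ED.
$$

Finally, $\mathbb ED\le2\,\mathbb ET+\|\mathbb EY\|^2\le C(M+n^24^{-j}e_j(x)^2)$. Substituting $M=n2^{-j}g$ proves the lemma. ∎

**Proof of Theorem 4.2.** Part (i) follows from (A.1).

For the other parts, fix $x=e^{v_0}$ with $f(x)>0$, and let $g:=xf(x)=G'(v_0)$. Then (A.3) holds for all large $j$. To see this, choose $\delta>0$ such that the left side of (A.3) is at most $\eta g|t|$ for $|t|\le\delta$. For $|t|>\delta$, the left side is at most $1+g|t|\le(\delta^{-2}+g/\delta)t^2$. This is below $\eta gt^2/h_j$ once $j$ is large.

*Part (ii).* Take $r=1$ and $\mathcal J_n:=\{j:n^{1/3}\le2^j\le n^{2/3}\}$. For large $n$ and every $j\in\mathcal J_n$, the block of level $j$ containing $x$ belongs to $\mathscr B_n$ and satisfies the conditions of Lemma A.1. That lemma and the Cauchy–Schwarz inequality give

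$$
\Gamma_{n,1}(x)\ge c\sum_{j\in\mathcal J_n}\frac{g^2}{g2^j/n+e_j(x)^2}\ge\frac{c\,g^2\,(\#\mathcal J_n)^2}{2gn^{-1/3}+\sum_{j\in\mathcal J_n}e_j(x)^2}.
$$

By (A.2) and Lemma D.2, $\sum_je_j(x)^2<\infty$ for almost every $x$. For such $x$ the last denominator tends to zero. Since $\#\mathcal J_n\asymp\log n$, we get $\Gamma_{n,1}(x)/(\log n)^2\to\infty$ almost everywhere on $\{f>0\}$. Fatou's lemma and (A.1) prove (ii).

*Part (iii).* Take the least $r$ with $2r>s$. Suppose that $\Lambda_s(x)<\Lambda<\infty$. Choose a polynomial $p$ for which the upper limit in the definition of $\Lambda_s(x)$ is below $\Lambda$. Let $\tilde p$ be the Taylor polynomial of degree $\lfloor s\rfloor$ of $t\mapsto p(xe^t)$ at $0$. Since $G$ is bounded,

$$
|G(v_0+t)-\tilde p(t)|\le\Lambda x^s|t|^s+C'|t|^{2r}\quad\text{for all }t\in\mathbb R,
$$

where $C'$ may depend on $F$, $x$ and $\Lambda$. The polynomial contributes nothing to the last integral in (A.2), because its degree is less than $2r$. Hence, for all large $j$,

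$$
e_j(x)\le C\Lambda x^s2^{-j(s-1)}.
$$

Choose $j=j_n$ such that

$$
2^{-j}\le\Big(\frac g{n\Lambda^2x^{2s}}\Big)^{1/(2s-1)}<2^{1-j}.
$$

Then $e_j(x)^2\le Cg2^j/n$. Since $s>1$, we also have $2^j/n\to0$, $M\to\infty$ and $M/\tau_n\to0$. So Lemma A.1 applies for large $n$, and

$$
n^{-2}\Gamma_{n,r}(x)\ge c\,n^{-1}g2^{-j}\ge c\,v_n(s)\Big[\frac{f(x)^{2s}}{\Lambda^2}\Big]^{1/(2s-1)}.
$$

Divide by $v_n(s)$, take the lower limit in $n$, and let $\Lambda\downarrow\Lambda_s(x)$. Fatou's lemma and (A.1) now prove (iii), because $n^{-2}(\log n)^{3/2}=o(v_n(s))$. ∎

**Proof of Corollary 4.3.** The first limit is part (ii) of the theorem when $s=1$, and it follows from part (iii) when $s>1$. Let $V:=\int F(1-F)$. When the gain is positive, the inequality $V/(n+d_n)\le V/n-\mathcal G_n$ gives $d_n\ge n^2\mathcal G_n/V$. The particular cases are $s=1$ and $s=2$. ∎

**Proof of Proposition 4.4.** In this proof, constants may also depend on $H$. Let $F\in\mathcal F_s(H)$ and $x=e^{v_0}\in E$. We have $|p_x|\le2$ on $[x,x+1/H]$, so the Taylor coefficients of $p_x$ at $x$ are uniformly bounded. Define $g$ and $\tilde p$ as above, with $p=p_x$. Then $c\le g\le C$ and, for all real $t$,

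$$
|G(v_0+t)-\tilde p(t)|\le C|t|^s,\qquad|G(v_0+t)-G(v_0)-gt|\le C|t|^{\min(s,2)}.
$$

Take $2r>s$. The first bound gives $e_j(x)\le C2^{-j(s-1)}$. The second gives (A.3) for all $j\ge j_0(s,H)$. With $2^j\asymp n^{1/(2s-1)}$, Lemma A.1 yields $n^{-2}\Gamma_{n,r}\ge c\,v_n(s)$ on $E$ for all $n\ge n_0(s,H)$. Insert this into (A.1). ∎

**Proof of Proposition 4.5.** By the $L^\infty$ contraction property and Lemma 4.1,

$$
\sup|\hat F_n^{\mathrm{LS}}-F_n|\le\sup|\Delta_n|\le\frac1{\sqrt n\log n}.
$$

The convergence in law follows from Donsker's theorem. ∎

## Appendix B. Proof of the results for arbitrary estimators

For each $s\ge1$ we use a complete metric space $\mathcal X_s$ whose points index c.d.f.s on $[0,1]$.

- $\mathcal X_1$ is the set of densities on $[0,1]$, with the $L^1$ distance.
- For $s>1$, $\mathcal X_s$ is the closure of $C^\infty[0,1]$ in $C^{s-1}[0,1]$, with the Hölder norm if $s$ is not an integer. A point $\theta$ indexes the density proportional to $(1-y)^{\lceil s\rceil}e^{\theta(y)}$ on $[0,1]$.

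All these c.d.f.s have $\Lambda_s=0$ almost everywhere, by Lebesgue's theorem if $s=1$ and by Taylor's formula if $s>1$. For $s=2$ they have two bounded continuous derivatives on $[0,\infty)$.

**Lemma B.1 (Local bound).** *For every open ball $\mathcal U\subset\mathcal X_s$, there is $C_{\mathcal U}$ such that, for all large $n$ and every estimator,*

$$
\inf_{\mathcal U}\mathcal G_n(\tilde F_n,\cdot)\le C_{\mathcal U}\,v_n(s).
$$

**Proof.** We bound the average gain under a prior supported in $\mathcal U$, by integrating the bound of Lemma D.3 over $x\in[0,1)$. The region $x\ge1$ contributes at most zero, since $F_n=F$ there. Below, $I$ ranges over the dyadic subintervals of $[0,1)$, those of level $j$ have length $2^{-j}$, and $\mathbb P_t$ is the law with density $f_t$.

*Case $s=1$.* The ball contains a positive density $f_0$ that is constant on the dyadic intervals of some level. Let $J:=\lceil\log_2n\rceil$, which exceeds that level for large $n$. A positive density that is constant on the intervals of level $J$ is determined by the numbers $p_I=\mathbb P(I_-)/\mathbb P(I)$. Here $I$ has level less than $J$, and $I_-$ and $I_+$ are its left and right halves.

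Define $f_t$ by adding $t_I$ to the logit of each $p_I$ of $f_0$, where

$$
|t_I|\le\varepsilon_I:=\varepsilon J^{-1/2}.
$$

Two Bernoulli laws whose logits differ by $t_I$ have Kullback–Leibler divergence at most $t_I^2/8$. The chain rule gives $\mathrm{KL}(f_0\,\|\,f_t)\le\varepsilon^2/8$. By Pinsker's inequality, every $f_t$ lies in $\mathcal U$ if $\varepsilon$ is small enough, independently of $n$.

The scores are $\partial_I\log f_t=\mathbf 1_{I_-}-p_I\mathbf 1_I$. Take

$$
c_I(t):=\mathbb P_t(X_1\le x\mid X_1\in I_-)-\mathbb P_t(X_1\le x\mid X_1\in I_+).
$$

This coefficient depends only on the $t_{I'}$ with $I'\subsetneq I$, so ordering the intervals by level meets the condition of Lemma D.3. Also, $|c_I|\le\mathbf 1_I(x)$.

The sum $F_t(x)+\sum_Ic_I\,\partial_I\log f_t$ is the dyadic martingale expansion of $\mathbf 1_{[0,x]}$ up to level $J$. The remainder $R_t$ is therefore bounded by one and vanishes outside $I_J(x)$. Since $\int_0^1\mathbb P_t(I_J(x))\,dx=2^{-J}$, the average gain is at most

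$$
\frac{2^{-J}}n+\frac{\pi^2J^2}{\varepsilon^2n^2}\le C_{\mathcal U}\,v_n(1).
$$

*Case $s>1$.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $U_I(y):=\chi((y-\inf I)/|I|)$. Let $V_{[0,1)}:=U_{[0,1)}$, and otherwise let $V_I:=U_I-U_{I^*}$, where $I^*$ is the dyadic parent of $I$. In the latter case $V_I$ vanishes outside $I^*$.

Let $\theta_0$ be the centre of $\mathcal U$, and choose $J$ with $2^J\asymp n^{1/(2s-1)}$. Let $f_t$ be the density indexed by

$$
\theta_t:=\theta_0+\sum_{j=0}^J\ \sum_{|I|=2^{-j}}t_IV_I,\qquad|t_I|\le\varepsilon_I:=\varepsilon\,2^{-(J+j)(s-1)/2}.
$$

The supports at each level have bounded overlap. By scaling, the inner sum has $C^{s-1}$ norm at most

$$
C\varepsilon\,2^{-(J+j)(s-1)/2}\,2^{j(s-1)}=C\varepsilon\,2^{-(J-j)(s-1)/2}.
$$

Summing over $j$ shows that $\theta_t\in\mathcal U$ for small $\varepsilon$, independently of $n$.

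The scores are $V_I-\int V_If_t$. Take $c_I:=\mathbf 1_I(x)$, so that $\sum_Ic_IV_I=U_{I_J(x)}$. Then $R_t$ is the centred version of $\mathbf 1_{[0,x]}-U_{I_J(x)}$. This last function is bounded by one and vanishes outside $I_J(x)$. Thus the average gain is at most

$$
\frac{2^{-J}}n+\frac{C\,2^{2J(s-1)}}{\varepsilon^2n^2}\le C_{\mathcal U}\,v_n(s).\qquad∎
$$

**Proof of Theorem 5.1.** Truncate $\tilde F_n$ to $[0,1]$ and set it equal to $1$ on $[1,\infty)$. This can only increase its gain on $\mathcal X_s$. The gain is then continuous in total variation, and hence continuous on $\mathcal X_s$. So the sets

$$
\mathcal K_N:=\bigcap_{n\ge N}\big\{\mathcal G_n(\tilde F_n,\cdot)\ge a_nv_n(s)\big\}
$$

are closed. By Lemma B.1 they have empty interior. Baire's theorem gives a point of $\mathcal X_s$ outside their union. ∎

**Proof of Proposition 5.2.** The lower bound is Proposition 4.4. For large $H$, the c.d.f.s indexed by the unit ball of $\mathcal X_s$ belong to $\mathcal F_s(H)$, with $E=[1/4,1/2]$. Lemma B.1 then gives the upper bound. ∎

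## Appendix C. Proof of the results for kernel estimators

**Proof of Proposition 6.1.** Let $\phi(t):=\mathbb EX_1^z$ and $m_b(t):=e^{bz^2/2}$, with $z=\frac12+it$. The Mellin transform of $x\mapsto\mathbf 1\{X_1>x\}$ is $X_1^z/z$, and $X_1^z$ has variance $\mathbb EX_1-|\phi|^2$. By the isometry,

$$
\mathcal G_n(\hat F^{\mathrm{LN}}_{n,b},F)=\frac1{2\pi}\int_{\mathbb R}\Big[\frac{(1-|m_b|^2)(\mathbb EX_1-|\phi|^2)}n-|1-m_b|^2|\phi|^2\Big]\frac{dt}{|z|^2}.
$$

We have $1-|m_b|^2\le1-e^{-bt^2}$ and $\int(1-e^{-bt^2})t^{-2}dt=2\sqrt{\pi b}$. So the first part of the integral contributes at most $n^{-1}\mathbb EX_1\sqrt{b/\pi}$.

By Fatou's lemma, the subtracted part divided by $b^2$ has lower limit at least $\beta^*/4$ as $b\to0$, where $\beta^*:=(2\pi)^{-1}\int|z\phi|^2dt$. If $\beta^*<\infty$, then $v\mapsto e^{v/2}(1-F(e^v))$ belongs to the Sobolev space $W^{2,2}(\mathbb R)$. In that case $F$ has a locally absolutely continuous derivative, and $\beta^*=\|x(xf)'\|^2=\beta(F)$. Hence $\beta^*\ge\beta(F)$ in all cases.

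Moreover, $\beta(F)>0$. Otherwise $xf(x)$ would be constant, which forces $f=0$ and $\mathbb EX_1=0$.

For any $0<\beta'<\beta(F)$ and large $n$, the gain is therefore at most

$$
\sup_{b>0}\Big[\frac{\mathbb EX_1}n\sqrt{\frac b\pi}-\frac{\beta'b^2}4\Big]=\frac34\Big[\frac{(\mathbb EX_1/\sqrt\pi)^4}{\beta'}\Big]^{1/3}n^{-4/3}.
$$

Let $\beta'\uparrow\beta(F)$. ∎

**Proof of Proposition 6.2.** For $y\in[0,1]$, let $F_y$ be the equal mixture of the uniform law on $[0,1]$ and the point mass at $y$. Then $F_y\in\mathcal F_s(H)$, with $E=[0.2,0.8]\setminus[y-0.2,y+0.2]$.

Fix $x\in[0,1]$. Put $d:=K_n(x,\cdot)-\mathbf 1_{[0,x]}$, $\bar d:=\int_0^1d$ and $a:=(\int_0^1d^2)^{1/2}$. An indicator has standard deviation at most $1/2$. So, under $F_y$,

$$
\mathrm{MSE}(F_n(x))-\mathrm{MSE}(\tilde F_n(x))\le\frac1n\Big(\frac{a^2+d(y)^2}2\Big)^{1/2}-\frac{(\bar d+d(y))^2}4.
$$

By Jensen's inequality, the average of the right side over $y\in[0,1]$ is at most $a/n-a^2/4\le n^{-2}$. Now integrate over $x\in[0,1]$. The region $x>1$ contributes at most zero, so the gain averaged over $y$ is at most $n^{-2}$. ∎

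## Appendix D. Technical lemmas

The first lemma shows that the weight (2.3) never costs more than a constant, whatever the distribution.

**Lemma D.1.** *Let $\psi_1,\dots,\psi_n$ be i.i.d. elements of a separable real Hilbert space, with $\|\psi_i\|\le1$. Define $Y,T,\lambda,u,\gamma$ as in (2.2) and (2.3), with any $\tau>0$ in place of $\tau_n$. Then, for an absolute constant $C$,*

$$
\mathbb E\big[2\gamma\langle Y,Y-\mathbb EY\rangle-\gamma^2\|Y\|^2\big]\ge\tfrac12\,\mathbb E[\gamma T]-C.
$$

**Proof.** Put $\mu:=\mathbb E\psi_1$, $\xi_i:=\psi_i-\mu$, $t_i:=\|\psi_i\|^2$ and $W:=\|Y-\mathbb EY\|^2/n$. Then $\mathbb EW\le1$. Let $D:=T+\|Y\|^2$ and $\varrho:=T/D$, so that $\gamma=u^2\varrho$. We write $Y_i,T_i,\lambda_i,u_i,D_i,\varrho_i,\gamma_i$ for the same quantities computed with $\psi_i$ replaced by $0$.

The vector $\gamma_iY_i$ is independent of $\xi_i$. Hence $\mathbb E[\gamma\langle Y,Y-\mathbb EY\rangle]=\mathbb ES$, where

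$$
S:=\sum_i\langle\xi_i,\gamma Y-\gamma_iY_i\rangle=\gamma T-\gamma\langle\mu,Y\rangle+\sum_i(\gamma-\gamma_i)\langle\xi_i,Y_i\rangle.
$$

Since $\gamma^2\|Y\|^2\le\gamma T$, it suffices to prove the pathwise bound

$$
S\ge\tfrac34\gamma T-C(1+W).\tag{D.1}
$$

If $u$ and all the $u_i$ vanish, then $S=\gamma T=0$ and (D.1) holds. Otherwise, (2.3) and the bound $0\le\lambda-\lambda_i\le t_i\le1$ imply

$$
64\max(\lambda,1)\le T\le2\tau,\qquad T_i\ge T/2\ \text{ for all }i.
$$

It follows that

$$
|u-u_i|\le\frac{64t_i}T+\frac{64(\lambda_i+1)t_i}{TT_i}+\frac{t_i}\tau\le\frac{70t_i}T.
$$

Next, $D_i=D-2\langle\psi_i,Y\rangle$ and $\|Y\|/D\le1/(2\sqrt T)$. Therefore

$$
\Big|\frac\varrho{\varrho_i}-1\Big|=\Big|\frac{t_i}{T_i}-\frac{2T\langle\psi_i,Y\rangle}{T_iD}\Big|\le\frac{2t_i}T+\frac{4|\langle\psi_i,Y\rangle|}D\le\frac12.
$$

In particular $\varrho_i\le2\varrho$, and

$$
|\gamma-\gamma_i|\le u^2|\varrho-\varrho_i|+\varrho_i|u^2-u_i^2|\le\frac{8\gamma|\langle\psi_i,Y\rangle|}D+C\varrho\Big(u+\frac1T\Big)\frac{t_i}T.
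$$

We have $\sum_i\langle\psi_i,Y\rangle^2\le\lambda D$, $\sum_it_i^2\le T$ and $\varrho/\sqrt T=\sqrt{\varrho/D}$. These give

$$
\Big(\sum_i(\gamma-\gamma_i)^2\Big)^{1/2}\le\frac{8\gamma\sqrt\lambda+C(\sqrt\gamma+T^{-1})}{\sqrt D}.\tag{D.2}
$$

Centring at the sample mean shows that

$$
\sum_i\langle\xi_i,Y\rangle^2=\sum_i\langle\psi_i-Y/n,Y\rangle^2+n\langle Y/n-\mu,Y\rangle^2\le(\lambda+W)D.
$$

Also, $\sum_i\langle\xi_i,\psi_i\rangle^2\le4T\le4D$. Since $Y_i=Y-\psi_i$,

$$
\Big(\sum_i\langle\xi_i,Y_i\rangle^2\Big)^{1/2}\le(\sqrt\lambda+\sqrt W+2)\sqrt D.\tag{D.3}
$$

Apply the Cauchy–Schwarz inequality with (D.2) and (D.3). Using $\gamma\le1$, $\max(\lambda,1)\le T$ and $\gamma|\langle\mu,Y\rangle|\le\sqrt{\gamma T}$, we obtain

$$
S\ge\gamma T-8\gamma\lambda-C(\sqrt{\gamma T}+1)(1+\sqrt W).
$$

Here $8\gamma\lambda\le\gamma T/8$. The last term is at most $\gamma T/8+C(1+W)$ in absolute value, with a larger $C$. This proves (D.1). ∎

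The second lemma is a version of the classical fact that the Littlewood–Paley function of a finite measure is finite almost everywhere. We include the usual Calderón–Zygmund argument (Stein, 1970).

**Lemma D.2.** *Let $\Psi_j(v):=2^j\Psi(v/h_j)$. For a finite signed measure $\sigma$ on $\mathbb R$, put*

$$
\mathcal S\sigma(v):=\Big(\sum_{j\ge0}2^j\int_{I_j(v)}(\Psi_j*\sigma)^2\Big)^{1/2}.
$$

*If $\nu$ is a positive measure of mass at most one, then $\mathcal S\nu<\infty$ almost everywhere.*

**Proof.** Since $\Psi$ is an odd Schwartz function, its Fourier transform is bounded by $C\min(|\omega|,|\omega|^{-1})$. If $\sigma$ has a density in $L^2(\mathbb R)$, Plancherel's theorem therefore gives

$$
\int(\mathcal S\sigma)^2=\sum_j\int(\Psi_j*\sigma)^2<\infty.
$$

Fix $\alpha>0$, and let $(J_m)$ be the maximal dyadic intervals with $\nu(J_m)>\alpha|J_m|$. Then $\sum_m|J_m|\le1/\alpha$ and $\nu(J_m)\le2\alpha|J_m|$. Outside their union, $\nu$ is dominated by $\alpha$ times Lebesgue measure.

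Let $\sigma_m$ be the restriction of $\nu$ to $J_m$ minus the uniform measure on $J_m$ of the same mass. Then $\nu_0:=\nu-\sum_m\sigma_m$ has a bounded integrable density. Hence $\mathcal S\nu_0<\infty$ almost everywhere.

Let $v$ be at distance $\delta\ge|J_m|$ from the centre of $J_m$. Since $\sigma_m$ has total mass zero, the mean value theorem and the decay of $\Psi'$ give

$$
\sup_{I_j(v)}|\Psi_j*\sigma_m|\le C\,\nu(J_m)\,|J_m|\,4^j(1+2^j\delta)^{-3}.
$$

Summing over $j$ yields $\mathcal S\sigma_m(v)\le C\nu(J_m)|J_m|\delta^{-2}$. The integral of this bound over all such $v$ is at most $C\nu(J_m)$.

Thus $\sum_m\mathcal S\sigma_m$ is finite almost everywhere outside a set of measure at most $2/\alpha$. By Minkowski's inequality, the same holds for $\mathcal S\nu$. Let $\alpha\to\infty$. ∎

The last lemma is a form of the van Trees inequality in which the risk of $F_n(x)$ is subtracted exactly.

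**Lemma D.3.** *Let $f_t=f_0e^{\ell_t}$, for $t\in\prod_{a=1}^k[-\varepsilon_a,\varepsilon_a]$, be densities with c.d.f.s $F_t$. Assume that $\ell_t(y)$ is continuously differentiable in $t$, and that $\ell_t(y)$ and $\partial_a\ell_t(y)$ are bounded. Give the $t_a$ independent priors with densities $\varepsilon_a^{-1}\cos^2(\pi t_a/(2\varepsilon_a))$. Fix $x$, let $c_a$ be a bounded measurable function of $(t_{a+1},\dots,t_k)$, and put*

$$
R_t(y):=\mathbf 1\{y\le x\}-F_t(x)-\sum_ac_a\,\partial_a\ell_t(y).
$$

*Then, under the joint law of $t$ and the sample, every estimator satisfies*

$$
\mathbb E\big[(F_n(x)-F_t(x))^2-(\tilde F_n(x)-F_t(x))^2\big]\le\frac{\mathbb ER_t(X_1)^2}n+\frac{\pi^2}{n^2}\sum_a\frac{\mathbb Ec_a^2}{\varepsilon_a^2}.
$$

**Proof.** We may truncate the estimator to $[0,1]$, so that $d:=\tilde F_n(x)-F_n(x)$ is bounded. Let $\sigma_a$ be the logarithmic derivative of the prior density of $t_a$. It has mean $0$ and variance $\pi^2/\varepsilon_a^2$. With $\bar R:=n^{-1}\sum_iR_t(X_i)$,

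$$
F_n(x)-F_t(x)=\bar R+\frac1n\sum_ac_a\sum_i\partial_a\ell_t(X_i).
$$

Neither $d$ nor $c_a$ is a function of $t_a$, and the prior density vanishes at $\pm\varepsilon_a$. Integration by parts in $t_a$ gives

$$
\mathbb E\Big[d\,c_a\sum_i\partial_a\ell_t(X_i)\Big]=-\mathbb E[d\,c_a\sigma_a].
$$

Put $\zeta:=\bar R-n^{-1}\sum_ac_a\sigma_a$. The left side of the claimed inequality then equals $-2\mathbb E[d\zeta]-\mathbb Ed^2$, which is at most $\mathbb E\zeta^2$.

Given $t$, the variables $R_t(X_i)$ are independent and centred. For $a<a'$, the centred variable $\sigma_a$ is independent of $(c_a,c_{a'},\sigma_{a'})$. All cross terms in $\mathbb E\zeta^2$ therefore vanish, and the diagonal terms add up to the stated bound. ∎
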